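\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmrk}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\g}{\boldsymbol{g}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GN}{\mathcal{G}_N}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\w}{\mathrm{wt}}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\per}{\mathrm{pm}}
\newcommand{\bias}{\mathrm{bias}}

\title{\LARGE\bf Weight Distributions of Decreasing Polar Codes\\ Are Hard to Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that computing the weight distribution of a polar code with a given information set is \#P-hard, even if the set is decreasing, that is, respects the partial order between the synthetic channels. For every symmetric channel of capacity strictly between $0$ and $1$ and every $\varepsilon>0$, the hard codes can be obtained from Ar{\i}kan's capacity-achieving code of length $N$ by unfreezing at most $N^\varepsilon$ reliable indices. For decreasing codes of minimum distance $d$, the words of weight below $2d$ are known to be countable in polynomial time. Assuming the exponential time hypothesis, we show that this fails for weights below $4d$, even if only $\log^7N$ indices are unfrozen. Under the same hypothesis and for every fixed integer $\ell\ge2$, the weights below $2^\ell d$ cannot be handled in time $\exp(O(\log^{\ell-\varepsilon}N))$, whereas time $\exp(O(\log^{\ell+3}N))$ suffices. If the partial order is not imposed, it is NP-hard to estimate one component of the distribution within any factor.
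\end{abstract}

\begin{IEEEkeywords}
Polar codes, weight distribution, partial order, decreasing monomial codes, computational complexity.
\end{IEEEkeywords}

\section{Introduction}
Polar codes~\cite{arikan} achieve the capacity of every binary-input memoryless symmetric channel (B-MSC) under successive cancellation (SC) decoding. With list decoding, their performance depends heavily on the weight distribution (WD). Since the codes are built by a simple recursion, one may hope that the WD can be computed efficiently too.

This is true for the cosets that appear during SC decoding. Polyanskaya, Davletshin and Polyanskii~\cite{pdp} computed their WDs along the all-zero path and related the first nonzero component to the partial order of~\cite{schurch,bardet}. They suggested that handling arbitrary paths would help to estimate the distance spectrum of the code itself. Yao, Fazeli and Vardy~\cite{yfv} then handled every path with $O(N^2)$ operations, where $N$ is the length. However, a polar code can be a union of exponentially many such cosets. Later algorithms~\cite{lmy,lwhn} reduce the work but give no polynomial bound.

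Another approach treats only small weights, for information sets that respect the partial order. Such sets and their codes are called decreasing. Let $d$ be the minimum distance. The paper~\cite{bardet} counts the words of weight $d$, and~\cite{rdy15} counts those of weight $1.5d$. Ye et al.~\cite{ye} use the classification of Kasami and Tokura~\cite{kt} to treat all weights below $2d$ in polynomial time. The whole WD is known for decreasing codes between the Reed--Muller codes of orders one and two~\cite{rdy2}. A recent account is given in~\cite{tutorial}.

Our goal is to show how far these two approaches can go. We prove that the WD of decreasing polar codes is \#P-hard to compute. Under the exponential time hypothesis (ETH), polynomial time already fails for the weights below $4d$. Both results hold for capacity-achieving codes that contain Ar{\i}kan's code and have few additional information indices: $N^\varepsilon$ in the first case and $\log^7N$ in the second. We do not prove hardness for Ar{\i}kan's code with no added index. For a fixed channel and threshold there is one such code of each length, so \#P-hardness is not to be expected there (see Remark~\ref{rem:model}).

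For general linear codes, hardness is classical~\cite{bmvt,vyalyi}. It carries over to polar codes with dynamic frozen bits, which include all linear codes of length $2^n$~\cite{tm}. To our knowledge, no hardness result was known for the WD when the frozen bits are static. The main obstacle is the partial order: an index can be unfrozen only together with all better ones, and these produce many codewords that we cannot control. We arrange that the unwanted rows have no effect on the weight modulo a suitable power of two.

\subsection{Outline}
Section~\ref{sec:def} fixes the notation and the computational model. In Section~\ref{sec:sharp}, we connect weights with perfect matchings, plant a short code in Ar{\i}kan's code, and prove \#P-hardness. Weights up to a constant multiple of $d$ are studied in Section~\ref{sec:low}. Section~\ref{sec:est} deals with estimating the WD when the partial order is dropped. Open problems are collected in Section~\ref{sec:concl}.

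\section{Notations and Definitions}\label{sec:def}
We write $[i,j)$ for $\{i,\ldots,j-1\}$, $\w(\cdot)$ for the Hamming weight, and $b_k(i)$ for the coefficient of $2^k$ in the binary expansion of $i$. Logarithms are binary. A hypergraph is $r$-uniform if all its edges have $r$ vertices. A perfect matching is a set of edges that partitions the vertex set.

\subsection{Polar Coding}
Let $N=2^n$, and let $\g_0,\ldots,\g_{N-1}$ be the rows of
$$
G_N:=\begin{pmatrix}1&0\\1&1\end{pmatrix}^{\otimes n}.
$$
The polar code $C(\A)$ with information set $\A\subset[0,N)$ is the binary span of $\{\g_i:i\in\A\}$. Its WD is $(A_w)_{w=0}^N$, where $A_w$ is the number of codewords of weight $w$. Its minimum distance is denoted by $d$.

Throughout the paper we fix a B-MSC $W$ with capacity $0<I(W)<1$ and a rational $\beta\in(0,1/2)$. Let $Z(\cdot)$ be the Bhattacharyya parameter, so that $\zeta:=-\log Z(W)$ is positive and finite. The $i$th synthetic channel is obtained from $W$ by reading the bits of $i$, most significant first, and applying the transform $V\mapsto V^+$ for a one and $V\mapsto V^-$ for a zero. By~\cite{arikan},
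\begin{equation}\label{eq:Z}
Z(V^+)=Z(V)^2,\qquad Z(V)\le Z(V^-)\le 2Z(V).
\end{equation}
Let $Z_i$ be the parameter of the $i$th synthetic channel. The block error probability $P_e$ of $C(\A)$ under SC decoding is at most $\sum_{i\in\A}Z_i$. By \emph{Ar{\i}kan's code} we mean $C(\GN)$, where
$$
\GN:=\left\{i\in[0,N):Z_i\le 2^{-\lceil N^\beta\rceil}\right\}.
$$
Its rate tends to $I(W)$~\cite{at}.

\subsection{Monomials and the Partial Order}
Identify the coordinate $j\in[0,N)$ with the point $x\in\mathbb F_2^n$ given by $x_k=1-b_k(j)$. Then $\g_i$ is the table of values of the monomial
$$
x^S:=\prod_{k\in S}x_k,\qquad S=\{k\in[0,n):b_k(i)=0\},
$$
and $\w(\g_i)=2^{n-|S|}$. We identify the index $i$ with the set $S$, and codewords with polynomials. If $S$ is maximal under inclusion among the monomials of a polynomial $f$, then
\begin{equation}\label{eq:max}
\w(f)\ge 2^{n-|S|}.
\end{equation}
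Indeed, the coefficient of $x^S$ remains one however we fix the variables outside $S$. The \emph{order} of $\A$ is $r:=\max_{S\in\A}|S|$. By~\eqref{eq:max}, $d=2^{n-r}$.

An information set is \emph{decreasing} if it is closed under two moves on indices:
\begin{enumerate}
\item changing a zero to a one, i.e., deleting an element of $S$;
\item exchanging a one with a more significant zero, i.e., replacing an element of $S$ by a smaller one that is not in $S$.
\end{enumerate}
Neither move increases $Z_i$~\cite{schurch,bardet}. In particular, $\GN$ is decreasing.

\subsection{Computational Model}
Running times are measured in terms of $N$. In our hardness theorems, an instance consists of $N$, written in unary, and a list $\E\subset[0,N)$. It specifies the \emph{augmented code} $C(\GN\cup\E)$, to which $A_w$, $d$ and $P_e$ then refer. NP-hardness and \#P-hardness are meant under polynomial-time Turing reductions. We use ETH through the following consequence~\cite{ipz}: satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$.

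\begin{rmrk}\label{rem:model}
The hardness does not come from constructing $\GN$. If $W$ is an erasure channel with rational erasure probability, then $\GN$ is computable in polynomial time, and our theorems hold with the whole information set as the input. On the other hand, some freedom in the choice of the code is needed. For $\E=\emptyset$, the WD can be stored as advice of polynomial length, so NP-hardness of that case would imply $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{rmrk}

\section{Hardness of the Weight Distribution}\label{sec:sharp}
In this section, we prove the following statement.

\begin{theorem}\label{th:sharp}
For every $\varepsilon\in(0,\beta)$, it is \#P-hard to compute the components $A_w$, $w\le N^\varepsilon d$, of an augmented code. This holds even under the promise that
$$
\GN\cup\E\text{ is decreasing},\qquad|\E|\le N^\varepsilon,\qquad P_e\le 2^{-N^{\beta-\varepsilon}}.
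$$
\end{theorem}

We first build decreasing codes whose WDs count subhypergraphs with an odd number of perfect matchings. Then we show that the WD of any decreasing code can be read from the small weights of an augmented code.

\subsection{Weights and Perfect Matchings}
The first lemma is the leading term in the usual proof of the Ax--McEliece divisibility theorem~\cite{ax,mceliece}; see also the covering method of~\cite{moreno}. We include the short argument.

\begin{lemma}\label{lem:div}
Let $m=rt$ with $r\ge2$, and let $f$ be a polynomial of degree at most $r$ in $m$ variables. Let $\pi(f)$ be the number of partitions of $[0,m)$ into $r$-sets that are monomials of $f$. Then $\w(f)\equiv2^{t-1}\pi(f)\pmod{2^t}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:div}]
The sum modulo two of bits $y_j$ equals $\bigl(1-\prod_j(1-2y_j)\bigr)/2$. Expanding the product and summing over all points, we get
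$$
\w(f)=\sum_{J}(-2)^{|J|-1}\,2^{m-|\bigcup J|},
$$
where $J$ runs over the nonempty sets of monomials of $f$. A term with $|J|>t$ is divisible by $2^t$. If $|J|=t-s$ with $s\ge1$, the exponent of two is at least $t-s-1+rs\ge t$. If $|J|=t$, the term is divisible by $2^t$ unless $J$ covers $[0,m)$. In that case $J$ is a partition into $r$-sets, and the term is $\pm2^{t-1}$.
\end{proof}

A \emph{labeling} of a hypergraph is a function $\omega$ from the vertices to $\mathbb Q$ whose sum over each edge is zero. We write $\omega(S)$ for its sum over a set $S$. Let $\odd(\F)$ be the number of subsets of the edge set $\F$ that contain an odd number of perfect matchings.

\begin{lemma}\label{lem:code}
Let $\F$ be an $r$-uniform hypergraph on $m=rt$ vertices, where $r,t\ge2$. Suppose that we are given an injective labeling $\omega$ whose sum over all vertices is zero. Then, with $2^{O(m)}$ arithmetic operations, we can find a decreasing set $\B\subset[0,2^m)$ of order $r$ such that exactly
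$$
2^{|\B|-|\F|}\,\odd(\F)
$$
words of $C(\B)$ have weight not divisible by $2^t$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:code}]
Number the vertices by $[0,m)$ in increasing order of $\omega$, and put
$$
\B:=\{S:|S|<r\}\cup\{S:|S|=r,\ \omega(S)<0\}\cup\F.
$$
Every $r$-set in $\B$ has $\omega(S)\le0$, and replacing an element by a smaller one makes $\omega(S)$ negative. Hence $\B$ is decreasing. It has order $r$ because $\omega([0,r))<0$.

Consider a partition of $[0,m)$ into $r$-sets from $\B$. Their labels are nonpositive and add up to zero. So each label is zero, and the partition is a perfect matching of $\F$. Thus, for $f\in C(\B)$, the number $\pi(f)$ depends only on which members of $\F$ are monomials of $f$. By Lemma~\ref{lem:div}, $\w(f)$ is not divisible by $2^t$ exactly when these members contain an odd number of perfect matchings. The other $|\B|-|\F|$ coefficients are arbitrary.
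\end{proof}

\begin{exmp}
Let $r=t=2$, and give the vertices $0,1,2,3$ the labels $-2,-1,1,2$. For $\F=\{\{0,3\},\{1,2\}\}$ we have $\odd(\F)=1$. The code $C(\B)$ is spanned by the affine functions and $x_0x_1$, $x_0x_2$, $x_0x_3$, $x_1x_2$. It has length $16$ and dimension $9$. By Lemma~\ref{lem:code}, it has $2^7$ words of weight not divisible by four. These are its $64$ words of weight $6$ and $64$ words of weight $10$.
\end{exmp}

\subsection{Planting a Short Code}
We need to know that an index with many leading ones is about as reliable as its row weight allows.

\begin{lemma}\label{lem:Z}
For every $i$, we have $-\log Z_i\le\zeta\,\w(\g_i)$. If the $p$ most significant bits of $i$ are ones and $\zeta2^p\ge2n$, then $-\log Z_i\ge\zeta\,\w(\g_i)/2$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:Z}]
By~\eqref{eq:Z}, a one doubles $-\log Z$, and a zero decreases it by an amount between $0$ and $1$. Therefore,
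\begin{equation}\label{eq:loss}
0\le\zeta\,\w(\g_i)+\log Z_i\le\sum_{k:\,b_k(i)=0}2^{b_0(i)+\cdots+b_k(i)}.
\end{equation}
If $i$ has $p$ leading ones, each term of the sum is at most $2^{-p}\w(\g_i)$. The sum is then at most $n2^{-p}\w(\g_i)\le\zeta\,\w(\g_i)/2$.
\end{proof}

The sum in~\eqref{eq:loss} is the logarithm of the first nonzero component of the coset WD computed in~\cite{pdp}.

\begin{lemma}\label{lem:plant}
There is a constant $n_0=n_0(W,\beta)$ with the following property. Let $\B\subset[0,2^m)$ have order $r\ge1$, let $(B_k)$ be the WD of $C(\B)$, and let $n\ge\max(n_0,2m/\beta)$.
\begin{enumerate}
\item If $\B$ is decreasing, we can find $\E$ such that $\GN\cup\E$ is decreasing and $|\E|\le|\B|\sum_{k\le r+1}\binom{n-1}{k}$. All the numbers $B_k$ can be computed from the components $A_w$, $w<2^{r-1}d$, of the augmented code.
\item For any $\B$, we can find $\E$ with $|\E|=|\B|$ and an integer $\gamma$ with $\gamma2^m=2^rd$ such that $A_{\gamma k}=B_k$ for all $k<2^m$.
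\end{enumerate}
In both cases $P_e\le N2^{-N^\beta/2^{r+3}}$, and all computations take time polynomial in $N$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Put $\kappa:=\lfloor\beta n\rfloor-\lfloor\log\zeta\rfloor$ and $p:=\kappa-m$. Then
\begin{equation}\label{eq:kappa}
\zeta2^{\kappa-1}<N^\beta\le\lceil N^\beta\rceil\le\zeta2^{\kappa+1}.
\end{equation}
Since $p\ge\beta n/2-O(1)$, we can choose $n_0$ so that $p\ge1$, $\zeta2^{p-1}\ge2n$ and $\kappa<n$. Lemma~\ref{lem:Z} and~\eqref{eq:kappa} give three facts.
\begin{itemize}
\item[(a)] Every $i\in\GN$ has $\w(\g_i)>2^{\kappa-1}$, and hence $\w(\g_i)\ge2^\kappa$.
\item[(b)] If $i$ has $p-1$ leading ones and $\w(\g_i)\ge2^{\kappa+2}$, then $i\in\GN$.
\item[(c)] If $i$ has $p-1$ leading ones and $\w(\g_i)\ge2^{\kappa-r-1}$, then $-\log Z_i\ge N^\beta/2^{r+3}$.
\end{itemize}
Fact (c) will apply to all added indices, which gives the bound on $P_e$.

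\textbf{Case 1.} Let $\PP$ consist of the indices whose expansion is $p$ ones, followed by the $m$ bits of an element of $\B$, followed by any $n-\kappa$ bits. A move cannot change the first block. It leaves the second block unchanged or applies a move to it, since a one arriving from the third block simply replaces a zero. Hence $\PP$ is decreasing, and so is $\GN\cup\PP$.

Let $\E$ consist of the indices in $\PP$ with at most $r+1$ ones in the third block. Every other index in $\PP$ has at least $p+(m-r)+(r+2)=\kappa+2$ ones and lies in $\GN$ by (b). Thus $\GN\cup\E=\GN\cup\PP$, and $\E$ has the required size. By (a), $d=2^{\kappa-r}$.

Suppose that a codeword $f$ has a monomial outside $\PP$. Take a maximal monomial of $f$ containing it. This monomial is also outside $\PP$, because $\PP$ is closed under taking subsets. So it lies in $\GN$, and $\w(f)\ge2^\kappa$ by (a) and~\eqref{eq:max}. Thus all codewords of weight less than $2^\kappa$ belong to $C(\PP)$.

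Put $h:=2^{n-\kappa}$. The matrix $G_h$ is invertible, so $C(\PP)$ is the tensor product of the repetition code of length $2^p$, the code $C(\B)$, and $\mathbb F_2^h$. Consequently,
$$
\sum_wA_wz^w\equiv\Bigl(\sum_kB_kz^{2^pk}\Bigr)^h\pmod{z^{2^\kappa}}.
$$
As $B_0=1$, the coefficient of $z^{2^pk}$ on the right, for $k\ge1$, is $hB_k$ plus the same coefficient of $\bigl(\sum_{j<k}B_jz^{2^pj}\bigr)^h$. So the components $A_w$ with $w<2^{\kappa-1}=2^{r-1}d$ yield the numbers $B_k$, $k<2^{m-1}$, one after another. The code $C(\B)$ contains the all-one word, so $B_k=B_{2^m-k}$. The middle component follows from $\sum_kB_k=2^{|\B|}$.

\textbf{Case 2.} Let $\E$ consist of the indices whose expansion is $p-1$ ones, followed by an element of $\B$, followed by zeros. The weights in $C(\E)$ are those in $C(\B)$ multiplied by $\gamma:=2^{p-1}$, so they are at most $2^{\kappa-1}$. By (a) and~\eqref{eq:max}, nonzero words of $C(\GN)$ have weight at least $2^\kappa$. By the triangle inequality, every codeword outside $C(\E)$ has weight at least $2^{\kappa-1}=\gamma2^m$. Finally, $d=\gamma2^{m-r}$.
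\end{proof}

\subsection{Reduction from Counting Independent Sets}
\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Counting the independent sets of a bipartite graph is \#P-complete~\cite{pb}. Take such a graph with sides $X$ and $Y$, edge set $E\ne\emptyset$, and $v$ vertices. Let $I$ be its number of independent sets.

Choose the least $s$ with $\binom{3s-1}{2s}\ge v$, so that $s=O(\log v)$. Assign distinct $2s$-sets $S_a\subset\{2,\ldots,3s\}$ to the vertices $a\in X$, and distinct $2s$-sets $S_b\subset\{3s+1,\ldots,6s\}$ to the vertices $b\in Y$. To an edge $ab\in E$ assign the $2s$-set
$$
S_{ab}:=\{1,\ldots,6s\}\setminus(S_a\cup S_b).
$$
The three kinds of sets have $2s$, $0$ and $s$ elements in $\{1,\ldots,3s\}$, respectively. A partition of $\{1,\ldots,6s\}$ therefore uses either one set of each kind or three sets of the last kind. The second option is impossible, since every $S_{ab}$ contains $1$. So the partitions are exactly the triples $\{S_a,S_b,S_{ab}\}$ with $ab\in E$.

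Now replace each set $S$ by $S\cup(-S)$. We obtain a $4s$-uniform hypergraph $\F$ on $\{\pm1,\ldots,\pm6s\}$ with the same perfect matchings. The map $\omega(j)=j$ is an injective labeling with total sum zero. If a subset of $\F$ has indicator vector $u$, the parity of its number of perfect matchings is
$$
\sum_{ab\in E}u_au_bu_{ab}.
$$
Fix the variables of the vertices. If their support is independent, this polynomial vanishes. Otherwise, it is a nonzero linear form in the variables $u_{ab}$. Hence
$$
\odd(\F)=2^{|E|-1}(2^v-I).
$$
Lemma~\ref{lem:code} with $r=4s$, $t=3$ and $m=12s$ gives a decreasing code $C(\B)$ of length $2^m=v^{O(1)}$ whose WD determines $I$.

Apply the first part of Lemma~\ref{lem:plant} with $n=cm$, where $c$ is a large integer depending only on $W$, $\beta$ and $\varepsilon$. Then $N=v^{O(1)}$ and $2^r\le N^{1/c}$. With $H$ denoting the binary entropy function,
$$
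|\E|\le2^m\sum_{k\le m}\binom nk\le N^{1/c+H(1/c)},\qquad P_e\le N2^{-N^{\beta-1/c}/8}.
$$
For $c$ large enough, the promise holds and $2^{r-1}d\le N^\varepsilon d$. So one query gives the WD of $C(\B)$, and hence $I$.
\end{proof}

\section{Weights up to a Multiple of the Minimum Distance}\label{sec:low}
Theorem~\ref{th:sharp} leaves open whether the polynomial algorithm for $w<2d$ extends to every constant multiple of $d$. The next theorem rules this out under ETH.

\begin{theorem}\label{th:low}
Fix an integer $\ell\ge2$ and $\varepsilon\in(0,1]$, and recall that $n=\log N$.
\begin{enumerate}
\item Assuming ETH, no algorithm computes the components $A_w$, $w<2^\ell d$, of an augmented code in time $2^{O(n^{\ell-\varepsilon})}$. This holds even under the promise that
$$
\GN\cup\E\text{ is decreasing},\qquad|\E|\le n^{2\ell+3},\qquad P_e\le N2^{-N^\beta/2^{\ell+4}}.
$$
\item For any explicitly given information set, these components can be computed in time $2^{O(n^{\ell+3})}$.
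\end{enumerate}
\end{theorem}

The second part follows from the method of Kaufman, Lovett and Porat~\cite{klp}. It is included to show that the first part is nearly tight.

For the first part, we put $r:=\ell+1\ge3$ and encode a formula with about $m^{r-1}$ clauses into an $r$-uniform hypergraph with $m$ vertices and an injective labeling. The gadgets are in the spirit of Valiant's completeness proofs~\cite{valiant}, but they must use few vertices and respect the labeling. Constants in the $O$-notation may depend on $r$.

We begin with a definition. A \emph{system} is a hypergraph whose edges are divided into \emph{free} and \emph{fixed} ones. Each free edge $e$ has a variable $u_e$, and the polynomial of the system is
$$
\per(u):=\sum_{\mathcal M}\ \prod_{\text{free }e\in\mathcal M}u_e\in\mathbb F_2[u],
$$
where $\mathcal M$ runs over the perfect matchings.

We shall also use a simple observation. Suppose that any two of the $m$ vertices receive different values under some labeling. Then an injective labeling exists and can be found in polynomial time. Indeed, take a basis $\omega_1,\omega_2,\ldots$ of the space of labelings. For any two vertices, the difference of their values under $\sum_j\tau^j\omega_j$ is a nonzero polynomial in $\tau$ of degree at most $m$. So some $\tau\in\{1,\ldots,m^3\}$ works for all pairs.

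\subsection{Making a System Uniform}
\begin{lemma}\label{lem:unif}
Let a system on $m$ vertices have an injective labeling. Suppose that its free edges have size $r$, and that the sizes of its fixed edges are divisible by $r$ and add up to $\sigma$. In polynomial time, we can construct an $r$-uniform system with an injective labeling, the same free edges and the same polynomial. It has $O(m+\sigma)$ vertices and fixed edges.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:unif}]
We replace the fixed edges $X$ with $|X|>r$ one at a time, spending $O(|X|)$ new vertices and fixed edges on each.

First we pad $X$. Add a set $Y$ of $r$ new vertices, and replace $X$ by the two fixed edges $X\cup Y$ and $Y$. This does not change the polynomial. The labeling extends injectively, by a generic choice of values with $\omega(Y)=0$. After at most two such steps, $|X|=rk$ with $k\ge4$ even.

Let $\Lambda$ be the prism over a cycle of length $k$, with each of its $k$ rungs taken $r-2$ times. This multigraph is bipartite, $r$-regular and $3$-edge-connected. It has $rk$ edges, which we identify with the elements of $X$. Call its two classes of nodes left and right, and let $X_\eta\subset X$ be the set of edges at a node $\eta$. Delete the edge $X$ from the system. Add vertices $(x,l)$ for $x\in X$ and $1\le l\le r-1$, and add the following fixed edges:
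\begin{itemize}
\item an \emph{on-edge} $\{x,(x,1),\ldots,(x,r-1)\}$ for each $x\in X$;
\item an \emph{off-edge} $X_\eta\times\{1\}$ for each left node $\eta$;
\item an \emph{off-edge} $X_\eta\times\{l\}$ for each right node $\eta$ and each $2\le l\le r-1$.
\end{itemize}
All these edges have size $r$. Each new vertex lies in one on-edge and one off-edge, and a perfect matching uses exactly one of the two. Since $\Lambda$ is connected, the matching uses either all on-edges and no off-edge, or all off-edges and no on-edge. The first choice covers the new vertices together with $X$. The second covers only the new vertices. Hence the polynomial is unchanged.

Next we extend the labeling $\omega$. In a connected bipartite multigraph, the sums of a function on the edges can be prescribed at all nodes, provided that the totals on the two sides agree. To see this, solve along a spanning tree. Since $\omega(X)=0$, there is $\phi:X\to\mathbb Q$ with $\phi(X_\eta)=0$ for left nodes and $\phi(X_\eta)=-\omega(X_\eta)$ for right nodes. Put
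$$
\omega(x,1):=\phi(x),\qquad\omega(x,2):=-\omega(x)-\phi(x),\qquad\omega(x,l):=0\ \text{ for }l\ge3.
$$
This is a labeling, and it distinguishes any two old vertices.

It remains to distinguish a new vertex $(x,l)$ from any other vertex $y$. Choose a cycle of $\Lambda$ through $x$. If $y=(x',l')$ with $x'\ne x$, choose it to avoid $x'$, which is possible by $3$-edge-connectivity. Let $\chi$ be alternately $1$ and $-1$ along the cycle and zero on the rest of $X$. Consider the function equal to $\chi$ on $X\times\{1\}$, to $-\chi$ on $X\times\{\max(l,2)\}$, and to zero elsewhere. It is a labeling. Its value at $(x,l)$ is $\pm1$, and its value at $y$ is zero or has the opposite sign. The observation above now gives an injective labeling.
\end{proof}

\subsection{Encoding a Polynomial}
The next lemma provides up to $q^{r-1}$ variables in each of $D$ groups while using only about $Dq$ vertices.

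\begin{lemma}\label{lem:circ}
Let $Q\ge2$ be a power of two, let $q:=Q^{r-1}$, and call the elements of $[0,q^{r-1})$ addresses. Let $J_1,\ldots,J_D$ be sets of nonzero addresses. Let $u_{k,\alpha}$ be a variable if $\alpha\in J_k$, the constant $1$ if $\alpha=0$, and the constant $0$ otherwise. Let $\Gamma$ be a Boolean circuit of fan-in at most two that reads $D$ addresses in binary. In polynomial time, we can construct an $r$-uniform system with an injective labeling whose free edges correspond to the variables and for which
\begin{equation}\label{eq:circ}
\per(u)=\sum_{\Gamma(\alpha_1,\ldots,\alpha_D)=1}\ \prod_{k=1}^Du_{k,\alpha_k}.
\end{equation}
It has $O(Dq\log q+|\Gamma|)$ vertices and fixed edges.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:circ}]
We build a system to which Lemma~\ref{lem:unif} applies. By inserting identity gates, we may assume that each input bit of $\Gamma$ is read exactly once.

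\textbf{Step 1: address edges.} Arrange the base-$Q$ digits of an address in an $(r-1)\times(r-1)$ matrix, and append an $r$th row consisting of the column sums. The $i$th row lies in $R_i$, where $R_i:=[0,Q)^{r-1}$ for $i<r$ and $R_r:=[0,rQ)^{r-1}$. For a row $a$, put $\nu(a):=\sum_{j=1}^{r-1}a_j(rQ)^{j-1}$. Let $s_i:=1$ for $i<r$ and $s_r:=-1$.

For $1\le k\le D$, $1\le i\le r$ and $a\in R_i$, create a vertex $v(k,i,a)$ with label
$$
s_i\nu(a)+\theta_{k,i}.
$$
Here the offsets $\theta_{k,i}$ are distinct multiples of $2(rQ)^{r-1}$ with $\sum_i\theta_{k,i}=0$ for each $k$. All these labels are distinct. Let $e(k,\alpha)$ consist of the $r$ vertices $v(k,i,a)$ in which $a$ is the $i$th row of the address $\alpha$. Its labels add up to zero because $\nu$ is linear. We include $e(k,\alpha)$ as a free edge if $\alpha\in J_k$ and as a fixed edge if $\alpha=0$. Otherwise we omit it.

All further vertices come in \emph{blocks}. A block has at least two vertices, and every edge contains either all or none of them. We specify only the total label of a block. For each $v=v(k,i,a)$, create a block $\bar v$ of size $r-1$ whose label is minus that of $v$. Add the fixed edge $\{v\}\cup\bar v$.

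\textbf{Step 2: a network that checks the addresses.} The network consists of units joined by directed wires, each carrying one bit. A state of a unit assigns values to its incoming and outgoing wires. There are three kinds of units.
\begin{itemize}
\item The \emph{row unit} $(k,i)$ has a state for each $a\in R_i$. In this state it sends the bits of $a_j$ to the column unit $(k,j)$, for $1\le j\le r-1$.
\item The \emph{column unit} $(k,j)$ has a state for each $(c_1,\ldots,c_r)$ with $c_1,\ldots,c_{r-1}\in[0,Q)$ and $c_r=c_1+\cdots+c_{r-1}$. In this state it receives $c_i$ from the row unit $(k,i)$ and sends the bits of $c_1,\ldots,c_{r-1}$ to the gates that read them.
\item A \emph{gate} of $\Gamma$ has a state for each value of its inputs, and sends the result along all its outgoing wires. For the output gate, we keep only the states with result $1$.
\end{itemize}
Choices of states that agree on every wire are in bijection with the tuples $(\alpha_1,\ldots,\alpha_D)$ accepted by $\Gamma$.

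Create a block of size $r$ for each wire. The wire carrying the coefficient of $2^l$ from the row unit $(k,i)$ to the column unit $(k,j)$ has label $s_i2^l(rQ)^{j-1}$. The other wires have label zero. Create also a block for each unit. For the row unit $(k,i)$, it has size $r+1$ and label $\theta_{k,i}$. For any other unit, it has size $r$, and its label is minus the total label of the incoming wires.

For each state of each unit, add a fixed edge. It consists of the block of the unit, the outgoing wires with value $1$, and the incoming wires with value $0$. For the state $a$ of the row unit $(k,i)$, it also contains $\bar v(k,i,a)$.

\textbf{Step 3: labels and sizes.} In the edge of a row state, the wires contribute $s_i\nu(a)$, the unit contributes $\theta_{k,i}$, and $\bar v(k,i,a)$ cancels both. The edge of a column state has minus the label of its incoming wires with value $1$. This is $-(rQ)^{j-1}\sum_is_ic_i=0$. The edges of gates contain only blocks with label zero. So any way of spreading the labels inside the blocks gives a labeling, and it distinguishes the vertices $v(k,i,a)$ from each other.

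A vertex of a block is distinguished from all other vertices by the labeling that is $1$ on it, $-1$ on another vertex of its block, and zero elsewhere. Hence an injective labeling exists.

All edge sizes are divisible by $r$. Each of the $O(D)$ row and column units has $O(q)$ states and $O(\log q)$ wires. Thus the number of vertices and the total size of the fixed edges are $O(Dq\log q+|\Gamma|)$.

\textbf{Step 4: perfect matchings.} To cover the block of a unit, a perfect matching chooses exactly one of its states. A wire is covered exactly once if and only if its two ends give it the same value. So the chosen states describe an accepted tuple $(\alpha_1,\ldots,\alpha_D)$. Every block $\bar v$ that is not covered by a state must be covered by $\{v\}\cup\bar v$. For each $k$, this leaves exactly the vertices of $e(k,\alpha_k)$, and only that edge can cover them. The tuple therefore extends to one perfect matching if all the edges $e(k,\alpha_k)$ are present, and to none otherwise. This proves~\eqref{eq:circ}, and Lemma~\ref{lem:unif} completes the construction.
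\end{proof}

\subsection{Reduction from Satisfiability}
The circuit in Lemma~\ref{lem:circ} must be much smaller than the formula that we want to encode. We therefore store the formula in the sets $J_k$.

\begin{lemma}\label{lem:eth}
Fix $r\ge3$ and $\varepsilon\in(0,1]$. Assuming ETH, the WDs of decreasing codes of length $2^m$ and order $r$ cannot be computed in time $2^{O(m^{r-1-\varepsilon})}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:eth}]
For a polynomial $P$ over $\mathbb F_2$, let $\bias(P)$ be the sum of $(-1)^P$ over all values of its variables. We use a standard device for counting zeros of polynomials (cf.~\cite{ek}). If $\lambda_1,\ldots,\lambda_e$ are new variables, then
\begin{equation}\label{eq:mult}
\bias\Bigl(P+\sum_{j=1}^e\lambda_jE_j\Bigr)=2^e\sum_{u:\,E_1(u)=\cdots=E_e(u)=0}(-1)^{P(u)}.
\end{equation}

Take a 3-CNF formula with $M$ clauses. For each literal $\xi$ of each variable that occurs in it, introduce $y_{1,\xi},y_{2,\xi},y_{3,\xi}$, where the value $1$ means that $\xi$ is false. Write the equations
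$$
y_{1,\xi}+y_{2,\xi}=0,\qquad y_{2,\xi}+y_{3,\xi}=0,\qquad y_{1,\xi}+y_{1,\neg\xi}+1=0,
$$
and the equation $y_{1,\xi_1}y_{2,\xi_2}y_{3,\xi_3}=0$ for each clause $\xi_1\vee\xi_2\vee\xi_3$. Multiply each left-hand side by its own new variable, and let $P$ be the sum. By~\eqref{eq:mult}, $\bias(P)\ne0$ if and only if the formula is satisfiable.

The variables form four groups, the multipliers being the fourth. Each monomial contains at most one variable from each group. Rename the variables of the $k$th group $u_{k,1},u_{k,2},\ldots$, and put $u_{k,0}:=1$. Then
$$
P=\sum_{j=1}^T\prod_{k=1}^4u_{k,\alpha_k(j)},\qquad T=O(M),
$$
and each group has at most $T$ variables.

Let $Q$ be the least power of two for which $q:=Q^{r-1}$ satisfies $q^{r-1}\ge2T+2$. Then $q=O(M^{1/(r-1)})$. A quadruple $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_4)$ of addresses has $L=O(\log M)$ bits, which we denote by $c_1(\boldsymbol\alpha),\ldots,c_L(\boldsymbol\alpha)$. For each $1\le l\le L$, introduce two more groups of variables, $\rho_{l,\alpha}$ and $\mu_{l,\alpha}$. Both have the address set
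$$
\{2j+c_l(\boldsymbol\alpha(j)):1\le j\le T\}.
$$
There are now $D=4+2L$ groups. As in Lemma~\ref{lem:circ}, address zero stands for the constant $1$ and an unused address stands for $0$. Define
\begin{equation}\label{eq:univ}
P':=\sum_{1\le j<q^{r-1}/2}\ \sum_{\boldsymbol\alpha}\ \prod_{k=1}^4u_{k,\alpha_k}\prod_{l=1}^L\rho_{l,2j+c_l(\boldsymbol\alpha)}+\sum_{l=1}^L\sum_{\alpha\ne0}\mu_{l,\alpha}(\rho_{l,\alpha}+1).
\end{equation}
A term of the first sum is nonzero only if $j\le T$ and $\boldsymbol\alpha=\boldsymbol\alpha(j)$. By~\eqref{eq:mult}, the second sum forces all the $LT$ variables $\rho$ to equal $1$. Hence $\bias(P')=2^{LT}\bias(P)$.

Each term in the expansion of~\eqref{eq:univ} specifies a tuple of $D$ addresses, with address zero for the groups that it does not involve. Different terms give different tuples. These tuples are recognized by equality tests among their $O(\log^2M)$ bits, without reference to the formula. So there is an explicit circuit $\Gamma$ of size $(\log M)^{O(1)}$ that accepts exactly them. Lemma~\ref{lem:circ} now gives an $r$-uniform system with $\per=P'$. Its number $m$ of vertices and its number of fixed edges are both at most
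$$
m_0=O\bigl(M^{1/(r-1)}\log^2M\bigr).
$$
Since $P'\ne0$, the system has a perfect matching. Hence $r$ divides $m$, and the injective labeling has total sum zero.

Let $\F_0$ and $\F_1$ be the sets of free and fixed edges. The points $u$ with $P'(u)=1$ correspond to the edge sets that include $\F_1$ and contain an odd number of perfect matchings. By inclusion and exclusion,
$$
\bias(P')=2^{|\F_0|}-2\sum_{\F\subset\F_1}(-1)^{|\F_1\setminus\F|}\,\odd(\F_0\cup\F).
$$
By Lemma~\ref{lem:code}, each of the at most $2^{m_0}$ terms is obtained from the WD of a decreasing code of length $2^m$ and order $r$. An algorithm as in the statement would thus decide satisfiability in time $2^{O(m_0+m_0^{r-1-\varepsilon})}=2^{o(M)}$, contrary to ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $\B\subset[0,2^m)$ be decreasing of order $r=\ell+1$. Apply the first part of Lemma~\ref{lem:plant} with the least admissible $n$, so that $n=O(m)$. We have $|\B|\le(m+1)^r\le n^r$, and hence $|\E|\le n^{2r+1}=n^{2\ell+3}$. The promise holds, and the components $A_w$ with $w<2^{r-1}d=2^\ell d$ give the WD of $C(\B)$. The first part of the theorem now follows from Lemma~\ref{lem:eth}.

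For the second part, let the given code have order $r$, which is now arbitrary. If $r\le\ell+2$, we list all codewords. Otherwise put $k:=r-\ell-2$, and let $f$ be a codeword of weight less than $2^\ell d=2^{\ell-r}N$. For $y_1,\ldots,y_k\in\mathbb F_2^n$, the derivative
$$
f_y(x):=\sum_{J\subset\{1,\ldots,k\}}f\Bigl(x+\sum_{j\in J}y_j\Bigr)
$$
has degree at most $r-k=\ell+2$. Fix $x$ and choose the $y_j$ independently and uniformly. Each term with $J\ne\emptyset$ is the value of $f$ at a uniform point. So $f_y(x)\ne f(x)$ with probability at most $2^k2^{\ell-r}=1/4$.

By Hoeffding's inequality, the majority of $8n+1$ independent derivatives differs from $f(x)$ with probability less than $e^{-n}$. A union bound over the $2^n$ points shows that $f$ is the majority of some $8n+1$ polynomials of degree at most $\ell+2$. There are $2^{O(n^{\ell+3})}$ such tuples. We compute their majorities, remove duplicates and words outside the code, and count the remaining words of each weight below $2^\ell d$.
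\end{proof}

\begin{rmrk}
The codes in Lemma~\ref{lem:eth} lie between the Reed--Muller codes of orders $r-1$ and $r$. So, under ETH, the efficient formulas for $r=2$ in~\cite{rdy2} have no analogue for $r=3$. These codes also have dimension $K\le(m+1)^r$. Given $\delta\in(0,1)$, take $r\ge3$ with $r\delta>1$. It follows that, under ETH, no algorithm computes the WDs of all decreasing codes in time $2^{K^{1-\delta}}N^{O(1)}$. Listing the codewords takes time $2^KN^{O(1)}$.
\end{rmrk}

\section{Estimating the Weight Distribution}\label{sec:est}
The reductions above need exact values of $A_w$. If the information set is not required to be decreasing, even a rough estimate of one component is hard to obtain.

\begin{theorem}\label{th:est}
For every $\varepsilon\in(0,\beta)$, it is NP-hard to decide, given an augmented code and $w\le N^\varepsilon d$, whether $A_w>0$. This holds even under the promise that $|\E|\le N^\varepsilon$ and $P_e\le2^{-N^{\beta-\varepsilon}}$. In particular, it is NP-hard to approximate $A_w$ within any multiplicative factor.
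\end{theorem}

As in~\cite{bmvt}, we start from three-dimensional matching. The rows are chosen by means of sets with small intersections, as in the designs of~\cite{nw}.

\begin{proof}[Proof of Theorem~\ref{th:est}]
An instance of three-dimensional matching is a set of $M\ge2$ triples in $U^3$, where $e:=|U|\le M$. Call two triples disjoint if they differ in all three positions. Deciding whether the instance has $e$ pairwise disjoint triples is NP-complete~\cite{karp}.

Let $k$ be the least multiple of four with $2^{k/4}>M^2$. Assign to the elements of $U$ words of length $k$ over an alphabet of size $256$, so that any two agree in at most $k/4$ positions. A greedy search does this in polynomial time, since each chosen word excludes at most $2^k256^{3k/4}=2^{-k}256^k$ words and $e\le2^k$.

By concatenation, a triple $\tau$ gives a word of length $3k$. Let $T_\tau$ be its set of pairs (position, symbol), regarded as a $3k$-subset of $[0,m)$ with $m:=768k$. For distinct triples, $|T_\tau\cap T_{\tau'}|\le3k/4$ if they are disjoint, and $k\le|T_\tau\cap T_{\tau'}|\le9k/4$ otherwise. Let $\B$ consist of the indices $\sum_{j\in T_\tau}2^j$. The corresponding rows have weight $2^{3k}$, and the supports of two of them share $2^{|T_\tau\cap T_{\tau'}|}$ coordinates.

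For a set $J$ of triples, write the weight of the sum of their rows as $|J|2^{3k}-\Delta(J)$. A coordinate covered by $c$ of these rows contributes $2\lfloor c/2\rfloor$ to $\Delta(J)$. This is at most $c(c-1)$, and it is at least $2$ if $c\ge2$. Therefore:
\begin{itemize}
\item $0\le\Delta(J)\le M^22^{9k/4}<2^{3k}$ for every $J$;
\item $\Delta(J)\le M^22^{3k/4}<2^k$ if the triples in $J$ are pairwise disjoint;
\item $\Delta(J)\ge2^{k+1}$ otherwise.
\end{itemize}
So the instance is solvable if and only if $C(\B)$ has a word whose weight exceeds $e2^{3k}-2^k$ and is at most $e2^{3k}$. There are $2^k=M^{O(1)}$ such weights, all less than $2^m$.

Apply the second part of Lemma~\ref{lem:plant} with $n=cm$ for a large constant $c$. As in the proof of Theorem~\ref{th:sharp}, $N$ is polynomial in $M$, the promise holds, and $2^rd\le N^\varepsilon d$. Asking whether $A_{\gamma j}>0$ for each of the above weights $j$ solves the instance.
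\end{proof}

\section{Conclusion}\label{sec:concl}
The cosets that arise in SC decoding have efficiently computable WDs. We have shown that the WD of the code is \#P-hard, even for capacity-achieving codes that respect the partial order. Under ETH, we have also shown that the cost of the weights below $2^\ell d$ is quasi-polynomial and not polynomial for every fixed integer $\ell\ge2$.

Several questions remain. Our hard codes are augmentations of Ar{\i}kan's code, so an efficient algorithm that exploits the exact reliability order of one channel is not excluded. We have not determined the multiple of $d$ at which polynomial time first fails; under ETH it is at most $4$. Finally, Theorem~\ref{th:est} does not apply to decreasing codes. It would be useful to know whether their WDs can be approximated within a constant factor in polynomial time.

\begin{thebibliography}{99}
\bibitem{arikan} E.~Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.
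\bibitem{pdp} R.~Polyanskaya, M.~Davletshin, and N.~Polyanskii, ``Weight distributions for successive cancellation decoding of polar codes,'' arXiv:1908.06652, 2019.
\bibitem{schurch} C.~Sch\"urch, ``A partial order for the synthesized channels of a polar code,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{bardet} M.~Bardet, V.~Dr\u{a}goi, A.~Otmani, and J.-P.~Tillich, ``Algebraic properties of polar codes from a new polynomial formalism,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{yfv} H.~Yao, A.~Fazeli, and A.~Vardy, ``A deterministic algorithm for computing the weight distribution of polar codes,'' arXiv:2102.07362, 2021.
\bibitem{lmy} Z.~Liu, Z.~Ma, and G.~Yan, ``A method to reduce the complexity of computing the complete weight distribution of polar codes,'' arXiv:2410.17872, 2024.
\bibitem{lwhn} Y.~Liu, B.~Wu, Y.~Han, and K.~Niu, ``A parity-consistent decomposition method for the weight distribution of pre-transformed polar codes,'' arXiv:2601.07515, 2026.
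\bibitem{rdy15} M.~Rowshan, V.-F.~Dr\u{a}goi, and J.~Yuan, ``On the closed-form weight enumeration of polar codes: $1.5d$-weight codewords,'' arXiv:2305.02921, 2023.
\bibitem{ye} Z.~Ye, Y.~Li, H.~Zhang, J.~Wang, G.~Yan, and Z.~Ma, ``On the distribution of weights less than $2w_{\min}$ in polar codes,'' arXiv:2308.10024, 2023.
\bibitem{kt} T.~Kasami and N.~Tokura, ``On the weight structure of Reed--Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, no.~6, 1970.
\bibitem{rdy2} M.~Rowshan, V.-F.~Dr\u{a}goi, and J.~Yuan, ``Weight structure of low/high-rate polar codes and its applications,'' arXiv:2402.12707, 2024.
\bibitem{tutorial} M.~Rowshan and V.-F.~Dr\u{a}goi, ``A tutorial on weight structure of polar codes,'' arXiv:2608.18493, 2026.
\bibitem{bmvt} E.~Berlekamp, R.~McEliece, and H.~van Tilborg, ``On the inherent intractability of certain coding problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
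\bibitem{vyalyi} M.~N.~Vyalyi, ``Hardness of approximating the weight enumerator of a binary linear code,'' arXiv:cs/0304044, 2003.
\bibitem{tm} P.~Trifonov and V.~Miloslavskaya, ``Polar codes with dynamic frozen symbols and their decoding by directed search,'' in \emph{Proc. IEEE ITW}, 2013.
\bibitem{at} E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, 2001.
\bibitem{ax} J.~Ax, ``Zeroes of polynomials over finite fields,'' \emph{Amer. J. Math.}, vol.~86, no.~2, 1964.
\bibitem{mceliece} R.~J.~McEliece, ``Weight congruences for $p$-ary cyclic codes,'' \emph{Discrete Math.}, vol.~3, 1972.
\bibitem{moreno} O.~Moreno and C.~J.~Moreno, ``The MacWilliams--Sloane conjecture on the tightness of the Carlitz--Uchiyama bound and the weights of duals of BCH codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, 1994.
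\bibitem{pb} J.~S.~Provan and M.~O.~Ball, ``The complexity of counting cuts and of computing the probability that a graph is connected,'' \emph{SIAM J. Comput.}, vol.~12, no.~4, 1983.
\bibitem{klp} T.~Kaufman, S.~Lovett, and E.~Porat, ``Weight distribution and list-decoding size of Reed--Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~5, 2012.
\bibitem{valiant} L.~G.~Valiant, ``Completeness classes in algebra,'' in \emph{Proc. ACM STOC}, 1979.
\bibitem{ek} A.~Ehrenfeucht and M.~Karpinski, ``The computational complexity of (XOR, AND)-counting problems,'' Tech. Rep., ICSI, Berkeley, 1990.
\bibitem{nw} N.~Nisan and A.~Wigderson, ``Hardness vs randomness,'' \emph{J. Comput. Syst. Sci.}, vol.~49, no.~2, 1994.
\bibitem{karp} R.~M.~Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
\end{thebibliography}

\end{document}
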